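# Competing Outcomes Speed Up the Estimation of Optimal Linear Treatment Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

When a treatment affects several outcomes, one may seek the linear regime that maximizes a primary outcome under bounds on the others. Varying the bounds traces an efficient frontier of regimes. Without an outcome model, the benchmark for estimating the coefficients of a linear regime is the rate $n^{-\alpha/(2\alpha+1)}$ for treatment effects of smoothness $\alpha\ge1$, and no estimator improves on it uniformly at a fixed vector of bounds. We show that it can be beaten along the frontier. With $k$ binding constraints, more than $k$ coefficients and $2\alpha+k>3$, the minimax root mean squared error along the frontier is of exact order
$$n^{-\frac12+\frac{1}{2(2\alpha+k)}}.$$
Each constraint after the first is thus worth half a derivative. A smoothed log-barrier estimator attains this rate. Up to a logarithm, it also gives valid Wald intervals of this length at almost every vector of bounds. For almost every value of the linear treatment interaction, $k$ can be replaced by the number of covariates, even in the unconstrained problem and with no uniqueness or curvature assumption.

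## 1 Introduction

A treatment regime assigns treatment according to patient characteristics. Most treatments carry harms and costs as well as benefits, so a useful regime has to weigh several outcomes. Linn et al. [15] and Wang et al. [25] maximized efficacy under a bound on risk. Sun [24] studied policy choice under an estimated budget, and Fuentes-Vicente et al. [7] controlled an adverse event using observational data. Ruan [22] considered linear regimes with any number of secondary outcomes. That paper smooths the value functions with a kernel, enforces the bounds by a logarithmic barrier, and varies the bounds to draw an efficient frontier. Its main target is inference on the coefficients of the regime, for which it states $\sqrt n$-normality under a linear working model. However, the variance of a kernel score is generally of order $1/h$ for bandwidth $h$, and the covariance derived there contains the square of a Dirac function. We do not use that statement. We ask how accurately the regimes on the frontier can be learned without a working model.

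For a single regime the answer is well understood. Kim and Pollard [12] obtained the rate $n^{-1/3}$ for unsmoothed criteria, and Huang and Sanda [11] obtained it for constrained linear classification. Horowitz [9, 10] showed in the binary response model that smoothing gives the rate $n^{-\alpha/(2\alpha+1)}$ and that this rate is minimax. Wu and Wang [26] and Crippa [4] carried smoothing over to treatment regimes. Chen and Gao [2] identified the same rate as minimax for integrals over hypersurfaces. Liu et al. [16] reached $n^{-1/2}$ under structural restrictions of single-index type. In this literature, faster rates require more smoothness or more structure.

We show that faster rates are available without either. The bias of a smoothed estimator is an integral of the treatment effect along the decision boundary. A distribution can make this integral large for one boundary, but not for most boundaries in a family of dimension two or more. With $k$ binding constraints, the optimal boundaries necessarily form a $k$-dimensional family. This yields the minimax rate along the frontier (Theorem 2.3), an adaptive estimator (Corollary 2.4), and asymptotic normality at almost every vector of bounds (Theorem 2.5). Varying the linear treatment interaction moves the boundary in all directions, which gives a further gain that covers unconstrained regimes too (Theorems 2.6 and 2.7).

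The analytic principle is classical. The Radon transform gains derivatives [5, 18], and projections are smooth outside small exceptional sets [21]. Oberlin [19] studied the transform on lower-dimensional families of hyperplanes. In statistics, this smoothing is familiar as the cause of slow rates in inverse problems such as that of Gautier and Kitamura [8]. Our contribution is to show that it accelerates the estimation of optimal regimes, to find the exact exponents, and to supply the inference.

## 2 Methodology

### 2.1 Define constrained optimal linear regimes

#### 2.1.1 Data and values

We observe $n$ independent copies of $(X,A,Y)$ from a randomized trial. The covariates are $X=(W,Z)\in\mathbb R\times[-1,1]^{p-1}$, with $p\ge2$. The treatment $A$ is uniform on $\{-1,1\}$ and independent of $X$ and the potential outcomes. The observed outcome is $Y=Y^*(A)\in\mathbb R^J$. Large values of $Y_1$ and small values of $Y_2,\dots,Y_J$ are preferred.

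Write $U=(1,Z^\top)^\top$ and $u=(1,z^\top)^\top$, with coordinates numbered from $0$. As in [9, 26], we fix the scale of a regime through the coefficient of $W$. The regimes are $\operatorname{sgn}(w+\theta^\top u)$ for $\theta\in\Theta=[-1,1]^p$, and their values are
$$V(\theta)=E\big[Y\{1+A\operatorname{sgn}(W+\theta^\top U)\}\big]=EY+\int \operatorname{sgn}(w+\theta^\top u)\,g(x)\,dx .$$
Here $g(x)=f(x)E(AY\mid X=x)$ and $f$ is the density of $X$. Let $\Theta^+=[-2,2]^p$, and fix $\alpha\ge0$ and $L\ge1$.

- *A1. Boundedness:* $|Y|\le L$ and $f\le L$.
- *A2. Differentiable values:* the Jacobian $DV$ exists and is $L$-Lipschitz on $\Theta^+$.
- *A3. Smoothness $\alpha$ in one covariate:* on $\{|w|\le3p\}$, $g$ agrees with a function $g^\circ$ on $\mathbb R\times[-1,1]^{p-1}$ whose Fourier transform in $w$ satisfies
$$\iint_{|\tau|\ge t}|\widetilde{g^\circ}(\tau,z)|^2\,d\tau\,dz\le L(1+t)^{-2\alpha}\qquad\text{for all } t\ge0 .$$
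- *A4. Nondegenerate noise:* $f(x)\,E\{\operatorname{Var}(Y_1\mid X,A,Y_2,\dots,Y_J)\mid X=x\}\ge1/L$ on $[-3p,3p]\times O$, for a fixed nonempty open set $O$.

Up to the value of $L$, A3 holds if $g$ is Hölder of order $\alpha$ in $w$, uniformly in $z$. When $\alpha\ge1$, this Hölder condition also gives A2. For $\alpha=0$, A3 follows from A1.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or $h$. In minimax statements they are also uniform over the class of distributions.

#### 2.1.2 Regimes along the frontier

For bounds $\nu=(\nu_2,\dots,\nu_J)$, let $\theta^*_\nu$ solve
$$\max_{\theta\in\Theta}V_1(\theta)\quad\text{subject to } V_j(\theta)\le\nu_j,\quad j=2,\dots,J. \tag{1}$$
Let $I$ be the set of binding constraints, possibly empty, and let $G=DV_I(\theta^*_\nu)$. We call problem (1), or $\nu$, *$L$-regular* if the following hold.

- *R1.* $\theta_\nu^*$ is at distance at least $1/L$ from $\partial\Theta$, and $V_j(\theta^*_\nu)\le\nu_j-1/L$ for the constraints outside $I$.
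- *R2.* The eigenvalues of $GG^\top$ are at least $L^{-2}$, and $\nabla V_1(\theta^*_\nu)=G^\top\lambda$ with $\lambda_j\ge1/L$ for $j\in I$.
- *R3.* For all $\theta\in\Theta$, $\;V_1(\theta)\le V_1(\theta^*_\nu)-|\theta-\theta^*_\nu|^2/L+L\sum_{j\ge2}\{V_j(\theta)-\nu_j\}_+$.

We call it *regular* if it is $L$-regular for some $L$. These conditions quantify those of [22, Theorem 2.1]. If $V$ is $C^2$, regularity follows from a unique interior maximizer with linearly independent active gradients, strict complementarity and second-order sufficiency (Appendix A.1).

### 2.2 Estimate the regimes via smoothing and penalization

Let $\kappa$ be a $C^\infty$ kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,M$, where $M>\alpha+(p-1)/2$. Put $S(t)=2\int_{-\infty}^t\kappa-1$ and
$$\widehat V(\theta)=\frac1n\sum_{i=1}^nY^i\Big\{1+A^iS\Big(\frac{W^i+\theta^\top U^i}{h}\Big)\Big\},\qquad V_h=E\widehat V .$$
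For a barrier parameter $0\le\mu\le n^{-1/2}$, let $\widehat\theta_\nu$ be a measurable solution of
$$\max_{\theta\in\Theta}\ \widehat V_1(\theta)+\mu\sum_{j=2}^J\log\{\nu_j-\widehat V_j(\theta)\}. \tag{2}$$
When $\mu=0$, this means maximizing $\widehat V_1$ subject to $\widehat V_j\le\nu_j$. If there is no feasible point, set $\widehat\theta_\nu=0$. This is the barrier estimator of [22], with inverse probability weighting in place of the working model and a higher-order kernel as in [9].

### 2.3 Stability of the barrier solution

The first lemma is a quantitative form of classical barrier sensitivity analysis [6]. It needs no control of the second derivatives of the perturbation.

**Lemma 2.1.** *Assume A1 and A2, and let $\nu$ be $L$-regular. There are constants $c_0,C_1,C$, depending only on $(L,p,J)$, with the following property. Let $e:\Theta\to\mathbb R^J$ be $C^1$, put $\eta=\sup_\Theta(|e|+|De|)$ and $a=|e(\theta^*_\nu)|$, and suppose that $\eta+\mu\le c_0$. Let $b$ satisfy*
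$$|e(\theta)-e(\theta^*_\nu)|\le b\,|\theta-\theta_\nu^*|\quad\text{for }\theta\in\Theta,\ |\theta-\theta^*_\nu|\le C_1(\eta+\mu).$$
*Then (2), with $V+e$ in place of $\widehat V$, has a solution. Every solution $\widetilde\theta$ satisfies*
$$|\widetilde\theta-\theta^*_\nu|\le C(a+b+\mu),\qquad \max_{j\in\{1\}\cup I}|V_j(\widetilde\theta)-V_j(\theta_\nu^*)|\le C(a+b^2+\mu).$$

See Appendix A.2 for the proof.

### 2.4 Bias of the value estimator along a family of regimes

**Lemma 2.2.** *Assume A1 and A3, and fix $R\ge1$. There are Borel functions $B_h:\Theta\to[0,\infty]$, $0<h\le1$, with $B_{h/2}\le B_h$, such that*
$$|(V_h-V)(\theta)|\le hB_h(\theta),\qquad |(V_h-V)(\theta')-(V_h-V)(\theta)|\le B_h(\theta)\,|\theta'-\theta| \tag{3}$$
*for all $\theta,\theta'\in\Theta$ with $|\theta'-\theta|\le Rh$. Let $m$ be a measure on $\Theta$ that gives mass at most $C_0r^d$ to every ball of radius $r$, where $d>0$ and $2\alpha+d>1$. Then*
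$$\int B_h^2\,dm\le C\,h^{2\alpha+d-1}. \tag{4}$$

See Appendix B for the proof.

The usual bound on the squared bias of the gradient is $h^{2\alpha}$. To see where the factor $h^{d-1}$ comes from, note that a $d$-dimensional family contains about $h^{-d}$ boundaries that are distinguishable at bandwidth $h$. Their bias functionals are nearly orthogonal, and $g$ has enough energy to give the worst-case bias to only about $h^{-1}$ of them.

### 2.5 Minimax rate along the efficient frontier

Let $J=k+1$ and $\mathcal N=[-\frac12,\frac12]^k$. Any box of bounds takes this form after a change of units in the outcomes. Let $\mathcal P$ be the set of distributions that satisfy A1–A3 and for which every $\nu\in\mathcal N$ is $L$-regular with all $k$ constraints binding.

**Theorem 2.3.** *Let $1\le k<p$ and $2\alpha+k>3$, and let $L$ be sufficiently large. The infima below are over all estimators.*

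1. *The minimax risk along the frontier satisfies*
$$\inf_{\widetilde\theta}\sup_{P\in\mathcal P}\int_{\mathcal N}E|\widetilde\theta_\nu-\theta^*_\nu|^2\,d\nu\ \asymp\ n^{-1+\frac1{2\alpha+k}} .$$
2. *The estimator (2) with $h\asymp n^{-1/(2\alpha+k)}$ attains this rate. It also satisfies $\int_{\mathcal N}E|V(\widehat\theta_\nu)-V(\theta^*_\nu)|^2d\nu\le C/n$.*
3. *For each fixed $\nu\in\mathcal N$, with $\bar\alpha=\max(\alpha,1)$,*
$$\inf_{\widetilde\theta}\sup_{P\in\mathcal P}E|\widetilde\theta-\theta^*_\nu|^2\ \ge\ c\,n^{-1+\frac1{2\bar\alpha+1}} .$$

See Appendix C for the upper bounds and Appendix D for the lower bounds.

For $k\ge2$, the rate in part 1 is polynomially faster than the bound in part 3, over the same class of distributions. Every $\nu$ is hard for some distribution, but no distribution makes most $\nu$ hard. The rate in part 1 is Horowitz's rate for smoothness $\alpha+(k-1)/2$.

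Lepski's method [14] selects the bandwidth without knowledge of $k$, and with only the upper bound on $\alpha$ that is built into the kernel. Let $\mathcal H$ be the set of powers of two in $[(\log n/n)^{1/3},1/\log n]$, and put $\tau_h=(nh)^{-1/2}\log n$. For each $\nu$, let $\widehat h$ be the largest $h\in\mathcal H$ such that $|\widehat\theta_{\nu,h}-\widehat\theta_{\nu,h'}|\le2\tau_{h'}$ for all $h'\le h$ in $\mathcal H$.

**Corollary 2.4.** *Under the conditions of Theorem 2.3,*
$$\sup_{P\in\mathcal P}\int_{\mathcal N}E|\widehat\theta_{\nu,\widehat h}-\theta^*_\nu|^2d\nu\le Cn^{-1+\frac1{2\alpha+k}}\log^2n .$$

See Appendix C.3 for the proof.

### 2.6 Asymptotic normality of $\widehat\theta_\nu$

Now let $J$ be arbitrary. With all functions evaluated at $\widehat\theta_\nu$, define
$$\widehat I=\{j\ge2:\nu_j-\widehat V_j\le h\},\qquad \widehat G=D\widehat V_{\widehat I},\qquad \widehat\lambda=(\widehat G\widehat G^\top)^{-1}\widehat G\,\nabla\widehat V_1,\qquad \widehat H=-\nabla^2(\widehat V_1-\widehat\lambda^\top\widehat V_{\widehat I}).$$
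Let $\widehat\Pi$ be the upper left $p\times p$ block of the inverse of $\begin{pmatrix}\widehat H&\widehat G^\top\\ \widehat G&0\end{pmatrix}$. Put $\widehat\Sigma=\widehat\Pi\widehat\Omega\widehat\Pi$, where
$$\widehat\Omega=\frac4{nh}\sum_{i=1}^n(Y^i_1-\widehat\lambda^\top Y^i_{\widehat I})^2\,\kappa^2\Big(\frac{W^i+\widehat\theta_\nu^\top U^i}h\Big)U^iU^{i\top}.$$

**Theorem 2.5.** *Assume A1–A4 and $V\in C^2(\Theta^+)$. Let $0<d\le p$ and $2\alpha+d>3$, and let $h$ be a power of two with $h\asymp(n\log^2n)^{-1/(2\alpha+d)}$. There is a set $\mathcal E_d\subset\Theta$ of $d$-dimensional Hausdorff measure zero with the following properties.*

1. *If $\nu$ is regular and $\theta^*_\nu\notin\mathcal E_d$, then $\widehat\theta_\nu-\theta^*_\nu=O_p\{(nh)^{-1/2}\}$. For every vector $v$ outside the row space of $G$,*
$$\frac{\sqrt{nh}\;v^\top(\widehat\theta_\nu-\theta^*_\nu)}{(v^\top\widehat\Sigma v)^{1/2}}\xrightarrow{d}N(0,1),$$
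*and $v^\top\widehat\Sigma v$ is bounded away from zero and infinity in probability.*
2. *Let $d=k$ be an integer. Then $\theta^*_\nu\notin\mathcal E_k$ for Lebesgue-almost every regular $\nu$ with at least $k$ binding constraints.*

See Appendix E for the proof.

### 2.7 Almost every treatment interaction

For $\beta\in\mathbb R^p$, let $P_\beta$ be the distribution obtained from $P$ by adding $A\beta^\top U$ to $Y_1$. This changes the linear part of the treatment effect and leaves the nonlinear part arbitrary. The primary value becomes
$$V_1^\beta=V_1+\beta^\top\chi,\qquad \chi(\theta)=E\{U\operatorname{sgn}(W+\theta^\top U)\}.$$
In the next theorem, regularity is a conclusion rather than an assumption. The unconstrained case $J=1$ is included.

**Theorem 2.6.** *Assume A1–A4 with $2\alpha+p>3$. Suppose that $f$ also satisfies A3 and that $V,\chi\in C^2(\Theta^+)$. For Lebesgue-almost every $(\beta,\nu)$ such that (1) is feasible, the solution under $P_\beta$ is unique. If it is interior to $\Theta$, then the problem is regular and the conclusions of Theorem 2.5(1) hold with $d=p$.*

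See Appendix F for the proof.

The exponent is sharp in the following sense. Let $J=1$, and let $\mathcal Q$ be the set of $P$ such that, for every $\beta\in[-1,1]^p$, $P_\beta$ satisfies A1–A4 and has an $L$-regular optimum $\theta^*_\beta$.

**Theorem 2.7.** *If $2\alpha+p>3$ and $L$ is sufficiently large, then*
$$\inf_{\widetilde\theta}\sup_{P\in\mathcal Q}\int_{[-1,1]^p}E_{P_\beta}|\widetilde\theta-\theta^*_\beta|^2\,d\beta\ \asymp\ n^{-1+\frac1{2\alpha+p}} .$$
*The same holds with the regret $V_1^\beta(\theta^*_\beta)-V_1^\beta(\widetilde\theta)$ as the loss. The estimator (2) with $h\asymp n^{-1/(2\alpha+p)}$ attains the rate without knowing $\beta$. The lower bound holds even if $\beta$ is known.*

See Appendices C and D for the proof.

## 3 Comparison of rates

Table 1 lists the exponents $r$ in the root mean squared error $n^{-r}$. The first column of exponents is the limit imposed by Theorem 2.3(3). The others are the exact exponents from Theorems 2.3(1) and 2.7. A dash marks a case outside the range $2\alpha+k>3$.

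| Smoothness | One fixed $\nu$ | Frontier, $k=2$ | Frontier, $k=3$ | Frontier, $k=4$ | Average over $\beta$, $p=10$ |
|---|---|---|---|---|---|
| $\alpha=0$ | $\le1/3$ | – | – | $3/8$ | $9/20$ |
| $\alpha=1$ | $\le1/3$ | $3/8$ | $2/5$ | $5/12$ | $11/24$ |
| $\alpha=2$ | $\le2/5$ | $5/12$ | $3/7$ | $7/16$ | $13/28$ |

Table 1: Exponents of the estimation error.

The row $\alpha=1$ is the usual setting of cube-root asymptotics. There, with ten covariates and no constraints, the regret averaged over $\beta$ is of order $n^{-11/12}$, compared with the familiar $n^{-2/3}$.

## 4 Conclusion

We have determined how fast the linear regimes on an efficient frontier can be estimated. The rate improves with the number of binding constraints, and for almost every linear interaction it improves with the number of covariates. The gain requires only a higher-order kernel and a wider bandwidth than existing theory prescribes.

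The results are asymptotic, with fixed $p$, continuous covariates and a global maximizer of (2). The constants depend on $p$, and we have not studied finite-sample performance. The confidence intervals are pointwise in the distribution. By Theorem 2.3(3), for $k\ge2$ intervals this short cannot be valid uniformly over $\mathcal P$ at a prescribed $\nu$.

## A Regularity and stability

Write $\theta^*=\theta^*_\nu$ and $\mathcal L=V_1-\lambda^\top(V_I-\nu_I)$, so that $\nabla\mathcal L(\theta^*)=0$.

### A.1 The classical conditions imply regularity

Only R3 needs proof. Suppose that $H=-\nabla^2\mathcal L(\theta^*)$ is positive definite on $\ker G$. Then $H+2tG^\top G$ is positive definite for large $t$. With $y=V_I(\theta)-\nu_I$, a Taylor expansion of $\mathcal L-t|y|^2$ gives, near $\theta^*$,
$$V_1(\theta)\le V_1(\theta^*)-c|\theta-\theta^*|^2+\lambda^\top y+t|y|^2 .$$
Since $\lambda_jy_j+ty_j^2\le2\lambda_j(y_j)_+$ for small $y_j$, R3 holds on an open neighborhood of $\theta^*$ for large $L$.

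Off that neighborhood, the left side of R3 minus the right side decreases in $L$. By uniqueness of the maximizer, it is eventually negative at each point. Compactness gives one $L$ for all points. ∎

### A.2 Proof of Lemma 2.1

By A1 and R2, $|V|$, $|DV|$ and $|\lambda|$ are bounded by constants. Let $\widetilde V=V+e$, $\sigma_j=\nu_j-\widetilde V_j$ and $\widetilde{\mathcal L}=\widetilde V_1+\lambda^\top\sigma_I$.

*Step 1: correcting the constraints.* If $|\theta-\theta^*|$, $|y|$ and $c_0$ are small, there is a point $\theta^\circ$ with
$$\widetilde V_I(\theta^\circ)=\widetilde V_I(\theta)+y,\qquad|\theta^\circ-\theta|\le C|y|. \tag{5}$$
Indeed, let $G^+=G^\top(GG^\top)^{-1}$. The map $t\mapsto t+\widetilde V_I(\theta)+y-\widetilde V_I(\theta+G^+t)$ sends $0$ to $y$. Its derivative $(G-D\widetilde V_I)G^+$ has norm at most $1/2$ on $|t|\le2|y|$, so it has a fixed point there. The same argument applies to $V$.

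*Step 2: growth of the Lagrangian.* Let $r=|\theta-\theta^*|$ be small and let $y=V_I(\theta)-\nu_I$. Step 1 gives $\theta^\circ$ with $V_I(\theta^\circ)=\nu_I$ and $|\theta^\circ-\theta|\le C|y|$. This point is feasible, so R3 gives
$$\mathcal L(\theta^\circ)-\mathcal L(\theta^*)\le-r^2/(2L)+C|y|^2 .$$
By A2 and $\nabla\mathcal L(\theta^*)=0$, we have $|\mathcal L(\theta)-\mathcal L(\theta^\circ)|\le C|y|(r+|y|)$. Hence
$$\mathcal L(\theta)-\mathcal L(\theta^*)\le-cr^2+C|V_I(\theta)-\nu_I|^2. \tag{6}$$

*Step 3: localization.* By (5), there is $\theta'$ with $\sigma_j(\theta')=\mu/\lambda_j$ for $j\in I$ and $|\theta'-\theta^*|\le C(a+\mu)$. Its other slacks are at least $1/(2L)$. The objective is therefore finite at $\theta'$, and a maximizer $\widetilde\theta$ exists by upper semicontinuity.

From now on let $r=|\widetilde\theta-\theta^*|$. Comparison with $\theta'$ gives $V_1(\widetilde\theta)\ge V_1(\theta^*)-C\{\eta+\mu\log(2/\mu)\}$. Also $V_j(\widetilde\theta)\le\nu_j+\eta$ for all $j\ge2$. By R3, $r$ is as small as we wish when $c_0$ is small.

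*Step 4: the rate.* We have $\log x\le x-1-(x/2-1)_+$ for $x>0$. Apply this to $x=\lambda_j\sigma_j(\widetilde\theta)/\mu$ for $j\in I$. For the other constraints, use $\log\{\sigma_j(\widetilde\theta)/\sigma_j(\theta')\}\le C|\widetilde\theta-\theta'|$. Optimality of $\widetilde\theta$ yields
$$\widetilde{\mathcal L}(\widetilde\theta)-\widetilde{\mathcal L}(\theta')\ge T-C\mu|\widetilde\theta-\theta'|,\qquad T=\sum_{j\in I}\{\lambda_j\sigma_j(\widetilde\theta)/2-\mu\}_+ . \tag{7}$$
For $\mu=0$, (7) is immediate. Note that (7) holds for every $\theta'$ near $\theta^*$ with $\sigma_j(\theta')=\mu/\lambda_j$ on $I$.

We may assume $b\le\eta$. Suppose first that the inequality defining $b$ holds at $\widetilde\theta$ and $\theta'$. Then
$$|V_I(\widetilde\theta)-\nu_I|\le C(T+\mu)+a+br. \tag{8}$$
By (6) and (8), the left side of (7) is at most
$$-cr^2+C(T^2+b^2r^2)+C(a+\mu)^2+Cb(r+a+\mu).$$
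Both $b$ and $T\le C(r+\eta)$ are small, so the terms $T^2$ and $b^2r^2$ can be absorbed. This leaves
$$T+r^2\le C(a+\mu)^2+C(b+\mu)(r+a+\mu).$$
Therefore $r\le C(a+b+\mu)$ and $T\le C(a+b+\mu)^2$.

This argument always applies with $b=\eta$. It shows that $\widetilde\theta$ and $\theta'$ lie within $C_1(\eta+\mu)$ of $\theta^*$, so it then applies with the given $b$. The bound on the values follows from (8) and $|\mathcal L(\widetilde\theta)-\mathcal L(\theta^*)|\le Cr^2$. ∎

## B Proof of Lemma 2.2

*Step 1: a Plancherel estimate.* Let $\gamma$ be a function on $\mathbb R\times[-1,1]^{p-1}$ satisfying the Fourier bound in A3. Let $\psi\in C_c^\infty(\mathbb R)$ satisfy $|\widetilde\psi(t)|\le C\min(|t|^M,1)$. Put
$$\mathcal T(\theta)=h^{-1}\int\gamma(w,z)\,\psi\{(w+\theta^\top u)/h\}\,dw\,dz .$$
Write $\theta=(\theta_0,\theta_-)$, and let $\widehat\gamma$ be the Fourier transform in all variables. The Fourier transform of $\mathcal T$ in $\theta_0$ is $\widetilde\psi(h\tau)\,\widehat\gamma(-\tau,-\tau\theta_-)$. Apply Plancherel's theorem in $\theta_0$, change variables from $\theta_-$ to $\tau\theta_-$, and apply Plancherel's theorem in $z$. With $q=2M-p+1>2\alpha$, this gives
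$$\int_{\mathbb R^p}|\mathcal T|^2d\theta=C\iint\frac{|\widetilde\psi(h\tau)|^2}{|\tau|^{p-1}}|\widetilde\gamma(\tau,z)|^2d\tau\,dz\le Ch^{p-1}\iint\min(|h\tau|^q,1)\,|\widetilde\gamma|^2\,d\tau\,dz .$$
By A3, the last integral is at most $\int_0^1qt^{q-1}L(t/h)^{-2\alpha}dt$. Thus
$$\int_{\mathbb R^p}|\mathcal T|^2d\theta\le Ch^{2\alpha+p-1}. \tag{9}$$

*Step 2: one scale.* Let $F_h=V_h-V_{h/2}$ and $\Psi(t)=S(t)-S(2t)$. The function $\Psi$ is smooth and supported in $[-1,1]$. By the moment conditions,
$$\widetilde\Psi(t)=2\{\widetilde\kappa(t)-\widetilde\kappa(t/2)\}/(it)=O(|t|^M).$$
For $\theta\in\Theta^+$,
$$F_h(\theta)=\int g^\circ(x)\,\Psi\{(w+\theta^\top u)/h\}\,dx,$$
because the integrand vanishes for $|w|>3p$.

A partial derivative of $F_h$ of order $l$ equals $h^{1-l}\mathcal T$, with $\psi=\Psi^{(l)}$ and with $\gamma$ equal to $g^\circ$ times a monomial in $z$. So (9) gives
$$\int_{\Theta^+}|D^lF_h|^2\le C_l\,h^{2-2l}h^{2\alpha+p-1}.$$
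On a cube $Q$ of side $h$, the Sobolev inequality reads
$$\sup_Q|F|^2\le Ch^{-p}\sum_{l=0}^ph^{2l}\int_Q|D^lF|^2. \tag{10}$$
Put $\bar F_h=h^{-1}|F_h|+|DF_h|$. Apply (10) to $h^{-1}F_h$ and to $DF_h$, and sum over the grid cubes of side $h$ that meet $\Theta$. We obtain
$$\sum_Q\sup_Q\bar F_h^2\le Ch^{2\alpha-1}. \tag{11}$$

*Step 3: all scales.* Let $h_l=2^{-l}h$ and define
$$B_h(\theta)=4\sum_{0\le i\le l}\frac{h_l}{h_i}\,s_{il}(\theta),\qquad s_{il}(\theta)=\sup\{\bar F_{h_l}(\theta'):\theta'\in\Theta,\ |\theta'-\theta|\le Rh_i\}.$$
Then $B_{h/2}\le B_h$, since $B_{h/2}$ consists of the terms with $i\ge1$. As $V_h-V=\sum_lF_{h_l}$ pointwise, the terms with $i=0$ give the first bound in (3).

For the second bound, let $t=|\theta'-\theta|\in(Rh_{i+1},Rh_i]$. If $l\le i$, the increment of $F_{h_l}$ is at most $t\,s_{ll}(\theta)$. If $l>i$, it is at most $2h_ls_{il}(\theta)\le4t(h_l/h_i)s_{il}(\theta)$. Summing over $l$ proves (3).

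Finally, $s_{il}(\theta)^2$ is at most the sum of $\sup_Q\bar F_{h_l}^2$ over the cubes in (11), at scale $h_l$, that lie within $Rh_i$ of $\theta$. Each cube is counted on a set of $m$-measure at most $Ch_i^d$. Hence $\|s_{il}\|_{L^2(m)}\le Ch_i^{d/2}h_l^{\alpha-1/2}$, and
$$\|B_h\|_{L^2(m)}\le C\sum_{i\ge0}h_i^{d/2-1}\sum_{l\ge i}h_l^{\alpha+1/2}\le Ch^{\alpha+(d-1)/2}.\qquad∎$$

## C Proofs of the upper bounds

### C.1 Sampling error

Let $\zeta=\widehat V-V_h$. By A1, $E|\zeta(\theta)|^2\le C/n$. A derivative of order $l\ge1$ of one summand of $\widehat V$ is bounded by $Ch^{-l}$, and it vanishes outside an event of probability at most $Ch$. So $E|D^l\zeta(\theta)|^2\le C/(nh^{2l-1})$. By (10), for fixed $R$,
$$E\sup_{|\theta'-\theta|\le Rh}|D^l\zeta(\theta')|^2\le \frac C{nh^{2l-1}},\qquad l=1,2. \tag{12}$$

Suppose $nh^3\ge\log n$. Apply Bernstein's inequality on a grid of mesh $n^{-2}$, and use the deterministic bound $|D\zeta|+|D^2\zeta|\le Ch^{-2}$ between grid points. With probability at least $1-n^{-2}$,
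$$\sup_\Theta(|\zeta|+|D\zeta|)\le C\{\log n/(nh)\}^{1/2}\le Ch. \tag{13}$$

We also have $V_h(\theta)=\int V(\theta_0-ht,\theta_-)\kappa(t)\,dt$, so A2 gives $|V_h-V|+|DV_h-DV|\le Ch$ on $\Theta$. On the event (13), and for small $h$, Lemma 2.1 therefore applies to $e=\widehat V-V$ with $\eta+\mu\le Ch$. For a sufficiently large constant $R$, (3) shows that we may use
$$a\le hB_h(\theta^*)+|\zeta(\theta^*)|,\qquad b=\min\Big\{Ch,\ B_h(\theta^*)+\sup_{|\theta-\theta^*|\le Rh}|D\zeta(\theta)|\Big\}. \tag{14}$$
Since $\Theta$ and $V$ are bounded and $b^4\le Ch^2b^2$, it follows that, for $j\in\{1\}\cup I$,
$$E|\widehat\theta_\nu-\theta^*|^2\le C\Big\{B_h(\theta^*)^2+\frac1{nh}\Big\},\qquad E|V_j(\widehat\theta_\nu)-V_j(\theta^*)|^2\le C\Big\{h^2B_h(\theta^*)^2+\frac1n\Big\}. \tag{15}$$

### C.2 Upper bounds in Theorems 2.3 and 2.7

Let $m$ be the image of Lebesgue measure on $\mathcal N$ under $\nu\mapsto\theta^*_\nu$. The constraints bind, so $\nu=V_I(\theta^*_\nu)$ and hence
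$$|\nu-\nu'|\le C|\theta^*_\nu-\theta^*_{\nu'}|.$$
Thus $m$ gives mass at most $Cr^k$ to every ball of radius $r$. Integrating (15) and using (4) with $d=k$ bounds the risk by $C\{h^{2\alpha+k-1}+1/(nh)\}$. The bandwidth $h\asymp n^{-1/(2\alpha+k)}$ satisfies $nh^3\ge\log n$ for large $n$, because $2\alpha+k>3$. It gives the stated rate, and the second inequality in (15) gives the bound on the values.

For Theorem 2.7, A1 and A4 give $f\ge c$ on $[-3p,3p]\times O$. Therefore, for $\theta,\theta'\in\Theta$,
$$(\theta-\theta')^\top\{\chi(\theta)-\chi(\theta')\}\ge c\int_O|(\theta-\theta')^\top u|^2dz\ge c|\theta-\theta'|^2 . \tag{16}$$
In particular, $D\chi$ has a bounded inverse. The first-order conditions give
$$D\chi(\theta^*_\beta)^\top(\beta'-\beta)=\nabla V_1^{\beta'}(\theta^*_\beta)-\nabla V_1^{\beta'}(\theta^*_{\beta'}),$$
so $|\beta-\beta'|\le C|\theta^*_\beta-\theta^*_{\beta'}|$. Thus (4) applies, with $d=p$, to the image of Lebesgue measure under $\beta\mapsto\theta^*_\beta$.

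The bias is affine in $\beta$. Hence (3) holds for all $\beta\in[-1,1]^p$ with one function $B_h$, namely a constant times the sum of the functions for $\beta=0$ and for the $p$ coordinate vectors. Integrating (15) gives the upper bound. By A2 and R3, the regret lies between two constant multiples of $|\widetilde\theta-\theta^*_\beta|^2$ for $\widetilde\theta\in\Theta$, so the two losses have the same rate. ∎

### C.3 Proof of Corollary 2.4

For large $n$, (13) holds for all $h\in\mathcal H$ with probability at least $1-1/n$. On this event, Lemma 2.1 and (14) give
$$|\widehat\theta_{\nu,h}-\theta^*|\le\min\{Ch,\ CB_h(\theta^*)+\tau_h/2\}.$$
Let $h_*$ be the largest $h\in\mathcal H$ such that $|\widehat\theta_{\nu,h'}-\theta^*|\le\tau_{h'}$ for all $h'\le h$. It exists because $Ch\le\tau_h$ at the smallest bandwidth. Then $\widehat h\ge h_*$ and $|\widehat\theta_{\nu,\widehat h}-\theta^*|\le3\tau_{h_*}$.

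Fix $h\in\mathcal H$. If $h\le h_*$, then $\tau_{h_*}\le\tau_h$. Otherwise the defining inequality fails at $2h_*\le h$, so $\tau_{h_*}\le CB_{2h_*}(\theta^*)\le CB_h(\theta^*)$. In both cases the error is at most $C\{B_h(\theta^*)+\tau_h\}$. Take $h\asymp n^{-1/(2\alpha+k)}$, square, and integrate as in C.2. ∎

## D Proofs of the lower bounds

We use the two-point and hypercube methods [13]. We treat together the constrained case of Theorem 2.3, where we set $d=k$, and the unconstrained case of Theorem 2.7, where we set $d=p$. By projection, estimators may be assumed to take values in $\Theta$.

### D.1 A family of distributions

Let $X$ be uniform on $[-4p,4p]\times[-1,1]^{p-1}$, with density $f_0$, and let $\Lambda=EUU^\top=\operatorname{diag}(1,\frac13,\dots,\frac13)$. For $|y|\le4p$,
$$E\operatorname{sgn}(W+y)=\frac y{4p},\qquad E\{W\operatorname{sgn}(W+y)\}=2p-\frac{y^2}{8p}.$$
Let $A$ be independent of $(X,AY)$, so that $EY=0$. Let $AY_1\in\{-K,K\}$ have conditional mean $\Delta(X)+\delta(X)$, where $\delta$ is a smooth perturbation with $|\delta|\le1$. Take the constant $K$ large enough that $|\Delta|+1\le K/2$. Put $\Gamma(\theta)=E\{\delta(X)\operatorname{sgn}(W+\theta^\top U)\}$, so that
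$$\nabla\Gamma(\theta)=2f_0\int u\,\delta(-\theta^\top u,z)\,dz. \tag{17}$$

*Constrained case.* Set $AY_{j+2}=4pU_j/\Lambda_{jj}$ for $0\le j<k$, and $\Delta=4p(W+\sum_{j<k}U_j/\Lambda_{jj})$. On $\Theta^+$,
$$V_{j+2}(\theta)=\theta_j,\qquad V_1(\theta)=\text{const}-\tfrac12\theta^\top\Lambda\theta+\sum_{j<k}\theta_j+\Gamma(\theta).$$
Write $t=(t_0,\dots,t_{k-1})$ for $\nu$, and put $\theta^t=(t,0)$ and $j_*=k$.

*Unconstrained case.* Set $\Delta=2W$. Put $t=\beta/2$, $\theta^t=t$ and $j_*=0$. Then
$$V_1^\beta(\theta)=\text{const}-(\theta-t)^\top\Lambda(\theta-t)/(4p)+\Gamma(\theta).$$
For known $\beta$, a sample from $P_\beta$ is equivalent to a sample from $P$.

In both cases $t$ ranges over $[-\frac12,\frac12]^d$. Suppose that $|\nabla\Gamma|\le\epsilon_1$ and $|\nabla^2\Gamma|\le\epsilon_2$ on $\Theta^+$, with $\epsilon_1,\epsilon_2$ small. Then the objective is strongly concave.

In the constrained case, maximize it with the first $k$ coordinates fixed at $t$. The resulting multipliers are $1-\Lambda_{jj}t_j+\partial_j\Gamma\ge1/4$, so this point solves (1) and all constraints bind. In either case $|\theta^*-\theta^t|\le C\epsilon_1$, and strong concavity gives R3. Thus A1, A2, A4 and R1–R3 hold for large $L$. The first-order condition in coordinate $j_*$ gives, with $c_1=3$ or $c_1=2p$ respectively,
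$$\theta^*_{j_*}=\theta^t_{j_*}+c_1\,\partial_{j_*}\Gamma(\theta^t)+O(\epsilon_1\epsilon_2). \tag{18}$$

Each perturbation below is supported in $|w|\le3p$. It satisfies $\|\delta\|_2\le Ch^\alpha$ and $\|\partial_w^l\delta\|_2\le Ch^{\alpha-l}$ for a fixed integer $l>\alpha$. Its Fourier energy beyond frequency $y$ is then at most
$$Ch^{2\alpha}\min\{1,(hy)^{-2l}\}\le C(1+y)^{-2\alpha}.$$
The rest of $g$ is a polynomial on $|w|\le 3p$, which we multiply by a smooth cutoff in $w$. So A3 holds too.

### D.2 The integrated risks

Let $s=\alpha+(d-1)/2>1$, and let $h\asymp n^{-1/(2\alpha+d)}$ with $1/h$ an integer. Tile $[-p,p]\times[-1,1]^{d-1}$ by cubes of side $h$. Let $\psi\ge0$ be a nonzero smooth function supported in the open unit cube, and let $\psi_i$ be its rescaled copy in cell $i$. For a small constant $\epsilon$ and independent uniform signs $\omega_i$, put
$$\delta=\sum_i\omega_i\delta_i,\qquad\delta_i(x)=\epsilon h^\alpha\,u_{j_*}\,\psi_i(w,z_1,\dots,z_{d-1}).$$
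Write $\Gamma=\sum_i\omega_i\Gamma_i$ accordingly.

*Most sign vectors give distributions in the class.* Fix $\theta\in\Theta^+$. The sets of $z$ for which $(-\theta^\top u,z_1,\dots,z_{d-1})$ lies in the interior of cell $i$ are disjoint, and each has volume at most $Ch^{d-1}$. So their squared volumes sum to at most $Ch^{d-1}$. By (17),
$$\sum_i|\nabla\Gamma_i(\theta)|^2\le Ch^{2s},\qquad\sum_i|\nabla^2\Gamma_i(\theta)|^2\le Ch^{2s-2}.$$
The derivatives of $\Gamma$ up to order three are at most $Ch^{-2}$. Hoeffding's inequality on a grid of mesh $n^{-2}$ shows that, with probability at least $1-1/n$, we may take
$$\epsilon_1=Ch^s\sqrt{\log n},\qquad\epsilon_2=Ch^{s-1}\sqrt{\log n}.$$
Call such sign vectors good. For large $n$ they give members of $\mathcal P$, respectively $\mathcal Q$, and the remainder in (18) is $o(h^s)$.

*The signs cannot be learned.* The likelihood factors over cells, so the signs are independent given the data. The Kullback–Leibler divergence between two sample distributions that differ in one sign is at most $Cn\epsilon^2h^{2\alpha+d}\le C\epsilon^2$. For small $\epsilon$, Pinsker's inequality and convexity bound the total variation distance between the mixtures with $\omega_i=1$ and $\omega_i=-1$ by $1/2$. If $\pi_i$ is the posterior probability of $\omega_i=1$, then
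$$E\operatorname{Var}(\omega_i\mid\text{data})=4E\,\pi_i(1-\pi_i)\ge2E\min(\pi_i,1-\pi_i)\ge\tfrac12 .$$

*The signs move the optimum.* By (17), $\partial_{j_*}\Gamma_i(\theta^t)=c\,\epsilon h^\alpha q_i(t)$, where
$$q_i(t)=\int\psi_i(-u^\top\theta^t,z_1,\dots,z_{d-1})\,dz_1\cdots dz_{d-1}\ge0 .$$
For each $t$, at most $Ch^{1-d}$ of the $q_i(t)$ are nonzero. Integrating first over $t_0$, which covers a whole number of periods, gives $\int\sum_iq_i(t)\,dt=2^{d-1}\int\psi$. Two applications of the Cauchy–Schwarz inequality then give
$$\int\sum_iq_i(t)^2dt\ge ch^{d-1}.$$

Let $\ell_t(\omega)=\theta^t_{j_*}+c_1\partial_{j_*}\Gamma(\theta^t)$, which is bounded. Averaging over signs and data, every estimator satisfies
$$\int E\{\widetilde\theta_{j_*}-\ell_t(\omega)\}^2dt\ge\int E\operatorname{Var}(\ell_t\mid\text{data})\,dt\ge ch^{2\alpha}\int\sum_iq_i(t)^2dt\ge ch^{2s}.$$
Sign vectors that are not good contribute $O(1/n)=o(h^{2s})$. For good sign vectors, $\theta^*_{j_*}=\ell_t+o(h^s)$ uniformly. Hence some good sign vector gives integrated risk at least $ch^{2s}\asymp n^{-1+1/(2\alpha+d)}$. This completes Theorems 2.3(1) and 2.7. ∎

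### D.3 The risk at a fixed $\nu$

In the constrained case, fix $t=\nu$ and let $h=n^{-1/(2\bar\alpha+1)}$. Compare $\delta=0$ with
$$\delta(x)=\epsilon h^{\bar\alpha}z_k\,\psi\{(w+u^\top\theta^t)/h\},$$
where now $\psi\in C_c^\infty(-1,1)$ and $\psi(0)=1$. By (17), we may take $\epsilon_1=C\epsilon h^{\bar\alpha}$ and $\epsilon_2=C\epsilon$, and $\partial_k\Gamma(\theta^t)=c\,\epsilon h^{\bar\alpha}$.

For small $\epsilon$, both distributions lie in $\mathcal P$, and by (18) their optima differ by at least $ch^{\bar\alpha}$. The Kullback–Leibler divergence between the samples is at most $Cn\epsilon^2h^{2\bar\alpha+1}=C\epsilon^2$. Le Cam's two-point bound gives Theorem 2.3(3). ∎

## E Proof of Theorem 2.5

### E.1 The exceptional set

Let $s=\alpha+(d-1)/2$. Let $\mathcal E_d$ be the Borel set of $\theta$ such that, for some integer $R\ge1$, the sequence $2^{ls}B_{2^{-l}}(\theta)/l$ does not tend to zero.

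Frostman's lemma [17, Theorem 8.8] states that a Borel set of positive $d$-dimensional Hausdorff measure carries a nonzero measure $m$ that gives mass at most $r^d$ to every ball of radius $r$. For any such $m$ on $\Theta$ and any $R$, (4) gives
$$\int\sum_{l\ge1}2^{2ls}B_{2^{-l}}^2\,l^{-2}\,dm<\infty .$$
Hence $m(\mathcal E_d)=0$. It follows that $\mathcal E_d$ has $d$-dimensional Hausdorff measure zero.

For any set $I'$ of $k$ constraints, $V_{I'}$ is Lipschitz, so $V_{I'}(\mathcal E_k)$ is Lebesgue null in $\mathbb R^k$. If these constraints bind and $\theta^*_\nu\in\mathcal E_k$, then $\nu_{I'}\in V_{I'}(\mathcal E_k)$. There are finitely many $I'$, which proves part 2.

### E.2 Linearization

Let $\rho=(nh)^{-1/2}$, so that $n^{-1/2}=o(\rho)$, $\rho=o(h)$ and $\rho^2=o(n^{-1/2})$. If $\theta^*\notin\mathcal E_d$, then
$$B_h(\theta^*)=o\{h^s\log(1/h)\}=o(\rho).$$
In (14), $a=O_p(n^{-1/2})$ and $b=O_p(\rho)$. Lemma 2.1 gives $\widehat x:=\widehat\theta_\nu-\theta^*=O_p(\rho)$ and $V_I(\widehat\theta_\nu)-\nu_I=O_p(n^{-1/2})$. Hence $G\widehat x=o_p(\rho)$.

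By (6), $H=-\nabla^2\mathcal L(\theta^*)$ is positive definite on $\ker G$. Let the columns of $N$ be a basis of $\ker G$, and put $\Pi=N(N^\top HN)^{-1}N^\top$, with $\Pi=0$ if the kernel is trivial. This is the upper left block of the inverse of $\begin{pmatrix}H&G^\top\\G&0\end{pmatrix}$.

Let $\widehat{\mathcal L}=\widehat V_1-\lambda^\top(\widehat V_I-\nu_I)$ and $\xi=\nabla(\zeta_1-\lambda^\top\zeta_I)(\theta^*)=O_p(\rho)$. Apply Taylor's theorem to $\mathcal L$, (3) to the bias, and (12) with $l=2$ to the noise. Uniformly over $|x|\le K\rho$, for each fixed $K$,
$$\widehat{\mathcal L}(\theta^*+x)-\widehat{\mathcal L}(\theta^*)=q(x)+o_p(\rho^2),\qquad q(x)=\xi^\top x-\tfrac12x^\top Hx .$$

The maximizer of $q$ on $\ker G$ is $\Pi\xi$. Since $\widehat V_I(\theta^*+\Pi\xi)-\nu_I=o_p(\rho)$, (5) gives a point $\theta'=\theta^*+\Pi\xi+o_p(\rho)$ whose estimated slacks on $I$ equal $\mu/\lambda_j$. Inequality (7) at this point yields
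$$q(\widehat x)\ge q(\Pi\xi)-o_p(\rho^2).$$
The vector $\widehat x$ is within $o_p(\rho)$ of $\ker G$, where $q$ is strongly concave. Therefore
$$\widehat\theta_\nu-\theta^*=\Pi\xi+o_p(\rho). \tag{19}$$

### E.3 The limit and its variance

The vector $\xi/\rho$ is a sum of independent centered terms bounded by $C(nh)^{-1/2}$. Its covariance is $\Omega_h+O(h)$, where
$$\Omega_h=\frac4hE\Big[(Y_1-\lambda^\top Y_I)^2\kappa^2\Big(\frac{W+\theta^{*\top}U}h\Big)UU^\top\Big].$$
By A1 and A4, the eigenvalues of $\Omega_h$ are bounded away from zero and infinity. Also $\Pi v\ne0$ when $v$ is outside the row space of $G$. Lindeberg's theorem and (19) give the stated limit, with $\Pi\Omega_h\Pi$ in place of $\widehat\Sigma$.

It remains to show that $\widehat\Sigma-\Pi\Omega_h\Pi\to0$ in probability. The estimated slacks are $O_p(n^{-1/2})=o_p(h)$ on $I$ and have positive limits off $I$. So $\widehat I=I$ with probability tending to one. By (12) and continuity of $D^2V$, the first two derivatives of $\widehat V$ at $\widehat\theta_\nu$ converge to those of $V$ at $\theta^*$. Hence $\widehat\lambda\to\lambda$ and $\widehat\Pi\to\Pi$.

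With the true $(\theta^*,\lambda)$ inserted, $\widehat\Omega$ has mean $\Omega_h$ and variance $O\{1/(nh)\}$. With probability tending to one, inserting the estimates changes it by at most
$$C\big(|\widehat x|/h+|\widehat\lambda-\lambda|\big)\,\frac1{nh}\#\{i:|W^i+\theta^{*\top}U^i|\le2h\},$$
which is $o_p(1)$. ∎

## F Proof of Theorem 2.6

Apply Lemma 2.2 to the augmented outcome $(Y,AU)$, whose value function is $(V,\chi)$. Then (3) holds under $P_\beta$ with $(1+|\beta|)B_h$ in place of $B_h$. Hence a single Lebesgue null set $\mathcal E_p$ serves in Appendix E for every $\beta$. It remains to prove that, for almost every $(\beta,\nu)$, the solution is unique and, if interior, is regular and outside $\mathcal E_p$. We adapt the genericity arguments of Clarke [3] and of Spingarn and Rockafellar [23].

Let $F(\beta,\nu)$ be the optimal value of (1) under $P_\beta$. Set it equal to $\min_\Theta V_1^\beta-1$ when (1) is infeasible. This is a Borel function, so Fubini's theorem applies to the null sets below.

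*Uniqueness.* For feasible $\nu$, the function $F(\cdot,\nu)$ is convex, hence differentiable almost everywhere. If $\theta^*$ is a solution, then $\chi(\theta^*)$ is a subgradient. By (16), $\chi$ is injective. So the solution is unique at every point of differentiability.

*Multipliers.* The function $F(\beta,\cdot)$ is nondecreasing in each coordinate, and every such real function is Fréchet differentiable almost everywhere [1]. Let $\nu$ be a point of differentiability, with gradient $\lambda\ge0$, and let $\theta^*$ be an interior solution. Write $V_c=(V_2,\dots,V_J)$. For all $\theta\in\Theta$,
$$V_1^\beta(\theta)\le F\{\beta,\ \nu+V_c(\theta)-V_c(\theta^*)\},$$
with equality at $\theta^*$. Thus $\nabla V_1^\beta(\theta^*)=DV_c(\theta^*)^\top\lambda$. If constraint $j$ is slack, a small decrease of $\nu_j$ leaves $F$ unchanged, so $\lambda_j=0$.

*Nondegeneracy.* For each set $I$ of constraints, define on $\operatorname{int}\Theta\times\mathbb R^{|I|}$ the map
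$$\Phi_I(\theta,\lambda)=\Big(D\chi(\theta)^{-\top}\{DV_I(\theta)^\top\lambda-\nabla V_1(\theta)\},\ V_I(\theta)\Big)\in\mathbb R^{p+|I|}.$$
This is a $C^1$ map between spaces of equal dimension. It therefore sends null sets to null sets, and its critical values form a null set [20]. So for almost every $(\beta,\nu)$ and every $I$, each preimage of $(\beta,\nu_I)$ is a noncritical point with $\theta\notin\mathcal E_p$ and all $\lambda_j\ne0$.

For the actual binding set $I$, the pair $(\theta^*,\lambda_I)$ is such a preimage. Hence $\theta^*\notin\mathcal E_p$ and $\lambda_j>0$ on $I$. With $H=-\nabla^2(V_1^\beta-\lambda_I^\top V_I)(\theta^*)$, differentiation gives
$$D\Phi_I=\begin{pmatrix}D\chi^{-\top}&0\\0&\mathrm{Id}\end{pmatrix}\begin{pmatrix}H&G^\top\\G&0\end{pmatrix}.$$
This matrix is nonsingular, so $G$ has full row rank and the quadratic form $H$ is nondegenerate on $\ker G$. Since $\theta^*$ is a local maximizer on the manifold $\{V_I=\nu_I\}$, that form is positive semidefinite, and hence positive definite. By Appendix A.1 the problem is regular, and Appendices E.2 and E.3 apply with $d=p$. ∎
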